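# The Weights for Which a Parallel Iterative Method with Summable Viscosity Coefficients Converges Strongly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Kang proved that a parallel viscosity method for variational inequalities and fixed point problems converges strongly for all positive weights, if a common solution exists and the viscosity coefficients have infinite sum. We determine what remains of this theorem for summable coefficients and constant weights in separable Hilbert spaces. If a common solution exists, the weights giving strong convergence from every starting point and index form a $G_\delta$ set. Every $G_\delta$ set occurs, even when all operators but one are compact and linear. For instance, strong convergence can hold exactly when a weight is irrational. If no common solution is assumed, the sets that occur are exactly the $F_{\sigma\delta}$ sets.

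2020 Mathematics Subject Classification: 47H05, 47H09, 47J25, 54H05

Key words and phrases: Nonexpansive mapping, inverse-strongly monotone mapping, convex combination, strong convergence, Borel set.

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection, and $F(T)$ is the fixed point set of $T$. We use the following terminology.

(a) $A:C\to H$ is *$\eta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y\in C$.

(b) $A$ is *firmly nonexpansive* if (a) holds with $\eta=1$. Then $I-A$ is firmly nonexpansive too.

(c) $S:C\to C$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if $I-S$ is $\frac{1-\kappa}2$-inverse-strongly monotone. Then $S_\kappa=\kappa I+(1-\kappa)S$ is nonexpansive.

The set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$ is denoted by $VI(C,A)$. For $N\ge2$, put
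$$\Delta_N=\{\delta\in(0,1)^N:\delta_1+\dots+\delta_N=1\}.$$
A $G_\delta$ set is a countable intersection of open sets, an $F_\sigma$ set is a countable union of closed sets, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets.

For constant weights and step sizes, the main theorem of Qin and Kang [14] reads as follows.

**Theorem 1.1.** *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, let $S:C\to C$ be a $\kappa$-strict pseudo-contraction, and let $f:C\to C$ be a contraction. Suppose that $\mathcal F=F(S)\cap VI(C,A)\cap VI(C,B)\ne\emptyset$. Let $0<\lambda\le2\alpha$, $0<\mu\le2\beta$, $\delta\in\Delta_3$ and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big[\delta_1S_\kappa x_n+\delta_2P_C(I-\lambda A)x_n+\delta_3P_C(I-\mu B)x_n\big],\tag{1.1}$$
*where $x_1\in C$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy*
$$\alpha_n+\beta_n+\gamma_n=1,\qquad\alpha_n\to0,\qquad0<\liminf\beta_n\le\limsup\beta_n<1.\tag{1.2}$$
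*If $\sum\alpha_n=\infty$, then $\{x_n\}$ converges strongly to the fixed point of $P_{\mathcal F}f$.*

The conclusion does not involve $\delta$. The reason is that the fixed point set of the mapping in brackets does not depend on $\delta$ (Lemma 1.1 below).

The condition $\sum\alpha_n=\infty$ cannot simply be omitted. Weak convergence without strong convergence was exhibited by Genel and Lindenstrauss [10] for averaged mappings, by Baillon [2] for gradient flows, by Güler [11] for the proximal point algorithm, and by Hundal [12] for alternating projections. For convex combinations, Bauschke, Matoušková and Reich [6] obtained the following result.

**Theorem 1.2.** *There are closed convex sets $C_1,C_2\subset\ell^2$ with $C_1\cap C_2=\{0\}$ such that some orbit of $\frac12(P_{C_1}+P_{C_2})$ converges weakly but not strongly.*

Bauschke and Tung [7, 8] have recently given simpler examples, in which the Cesàro means also fail to converge strongly.

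These examples concern one prescribed iteration. They leave open whether the independence of $\delta$ in Theorem 1.1 survives. One might expect that strong convergence for one weight, or at least for almost all weights, implies strong convergence for all weights. In this paper we show that this is false, and we find all the sets of weights that can occur. We know of no published example with a common solution in which strong convergence holds for some positive weights and fails for others.

For nonexpansive mappings $T_1,\dots,T_N:C\to C$ and a contraction $f:C\to C$, consider
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_\delta x_n\quad(n\ge m),\qquad T_\delta=\sum_{i=1}^N\delta_iT_i.\tag{1.3}$$
This includes (1.1). We call a recursion *strongly convergent* if its sequence converges strongly for every starting index $m\ge1$ and every $x_m\in C$. All $m$ are allowed because an early step, such as $\alpha_1=1$ with $f$ constant, can erase the starting point. The *convergence set* of (1.3) is the set of $\delta\in\Delta_N$ for which (1.3) is strongly convergent.

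The proofs rest on five lemmas.

**Lemma 1.1.** [9] *If $\bigcap_iF(T_i)\neq\emptyset$, then $F(T_\delta)=\bigcap_iF(T_i)$ for every $\delta\in\Delta_N$.*

**Lemma 1.2.** [5, 15] *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. If $\gamma_n\in[0,1]$ and $\sum\gamma_n(1-\gamma_n)=\infty$, then every sequence in $C$ satisfying*
$$y_{n+1}=(1-\gamma_n)y_n+\gamma_nTy_n\tag{1.4}$$
*converges weakly to a point of $F(T)$.*

The next two lemmas are comparison arguments of a standard kind; see [13].

**Lemma 1.3.** *Assume (1.2), $\sum\alpha_n<\infty$ and $F(T_\delta)\ne\emptyset$. Then (1.3) is strongly convergent if and only if (1.4) with $T=T_\delta$ is. In any case, every sequence (1.3) converges weakly.*

*Proof.* For $p\in F(T_\delta)$ we have $\|x_{n+1}-p\|\le\|x_n-p\|+\alpha_n\|f(p)-p\|$ and $\|y_{n+1}-p\|\le\|y_n-p\|$. Hence all the sequences are bounded. The $n$th steps of the two recursions are nonexpansive mappings whose difference at $x$ is $\alpha_n(f(x)-x)$.

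Take a sequence generated by either recursion, and switch to the other at index $l$. Every term changes by at most $M\sum_{n\ge l}\alpha_n$, with $M$ independent of $l$. Uniform limits of sequences preserve both strong and weak convergence, so the assertions follow, the last one by Lemma 1.2. ∎

**Lemma 1.4.** *Let $A:H\to H$ be $10$-inverse-strongly monotone with $A0=0$, and let $u'=-Au$ on $[0,\infty)$.*

(a) *For every continuous, piecewise $C^1$ curve $z$,*
$$\|u(t)-z(t)\|\le\|u(0)-z(0)\|+\int_0^t\|z'+Az\|.$$

(b) *Let $y_1=u(0)$ and $y_{n+1}=y_n-\gamma_nAy_n$ with $\gamma_n\in[0,1]$. Put $t_n=\sum_{l<n}\gamma_l$. Then $\|y_n\|$ is nonincreasing and $\|y_n-u(t_n)\|\le\|y_1\|/19$.*

*Proof.* Monotonicity gives $\frac d{dt}\|u-z\|^2\le2\|z'+Az\|\|u-z\|$, which implies (a).

For (b), we have $\|y_{n+1}\|^2\le\|y_n\|^2-19\gamma_n\|Ay_n\|^2$. On $[t_n,t_{n+1}]$ put $y(t)=y_n-(t-t_n)Ay_n$ and $w=Ay_n-Au(t)$. Then
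$$\frac d{dt}\|y-u\|^2\le-20\|w\|^2+2\|w\|\|Ay_n\|\le\frac1{20}\|Ay_n\|^2.$$
Integration gives $\|y(t)-u(t)\|^2\le\|y_1\|^2/380$. ∎

The last lemma moves a point through successive coordinate planes with little loss of norm. This idea belongs to Baillon [2] and Hundal [12]. We need a version in which the speeds can be adjusted.

Let $\{e_k\}_{k\ge1}$ be orthonormal in $H$. Divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^{k+6}$ equal arcs. List all division points in order as $p_0=e_1,p_1,p_2,\dots$, and let $I_k$ be the set of $j$ for which $p_{j-1}$ and $p_j$ both lie on the $k$th quarter circle. For $j\in I_k$ write
$$p_j=\cos\varphi_j\,e_k+\sin\varphi_j\,e_{k+1},\qquad\nu_j=\sin\varphi_j\,e_k-\cos\varphi_j\,e_{k+1},\qquad\theta_j=2^{-k-7}\pi,$$
where $0<\varphi_j\le\pi/2$. Then
$$p_{j-1}=\cos\theta_j\,p_j+\sin\theta_j\,\nu_j,\qquad\langle p_l,\nu_j\rangle\le0\quad(l\ge j).\tag{1.5}$$
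For a summable sequence $c=\{c_j\}$ of nonnegative numbers, put
$$h_j(x)=\max\{\langle x,\nu_j\rangle,0\},\qquad R_cx=\sum_{j\ge1}c_jh_j(x)\nu_j.$$
Each mapping $x\mapsto h_j(x)\nu_j$ is firmly nonexpansive. By the Cauchy–Schwarz inequality, a nonnegative combination of firmly nonexpansive mappings with coefficient sum at most $1/\eta$ is $\eta$-inverse-strongly monotone.

**Lemma 1.5.** *Suppose that*
$$0<c_{j+1}\le2^{-j-8}c_j\quad(j\ge1).\tag{1.6}$$
*Put $b_0=0$ and $b_j=b_{j-1}+j/c_j$. Then $b_j/b_{j-1}\to\infty$, and there is a continuous, piecewise $C^1$ curve $z$ in the unit ball with $z(0)=e_1$ such that:*

(a) *on $\bigcup_{j\in I_k}[b_{j-1},b_j]$, the curve is a nonnegative combination of $e_k$ and $e_{k+1}$ and has length at most $2$;*

(b) $\int_0^\infty\|z'+R_cz\|\le1/20$;

(c) *if $j=\max I_k$, then $\|z(t)-e_{k+1}\|\le1/20$ on $[b_{j-1},b_j]$.*

*Proof.* The first assertion follows from (1.6). Put $\omega_0=1$ and $\omega_j=\omega_{j-1}\cos\theta_j$. On $[b_{j-1},b_j]$ define
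$$z(t)=\omega_jp_j+\omega_{j-1}\sin\theta_j\,\chi_j(t)\nu_j,\qquad\chi_j(t)=\frac{\exp(c_j(b_j-t))-1}{\exp(j)-1}.$$
By (1.5), $z$ traverses the segment from $\omega_{j-1}p_{j-1}$ to $\omega_jp_j$, whose length is at most $\theta_j$. This proves (a). Since $1-\omega_j\le\frac12\sum_i\theta_i^2=\pi^2/512$ and $\theta_j\le\pi/256$, we also obtain (c).

On this segment, $h_i(z)=0$ for $i<j$ by (1.5), and $h_j(z)=\omega_{j-1}\sin\theta_j\,\chi_j$. Moreover, $\chi_j'+c_j\chi_j=-c_j/(\exp(j)-1)$ and $\sum_{i>j}c_i\le2c_{j+1}$. Hence
$$\int_{b_{j-1}}^{b_j}\|z'+R_cz\|\le\frac{\theta_j\,j}{\exp(j)-1}+\frac{2jc_{j+1}}{c_j}\le\frac\pi{256}\exp(-j/2)+j2^{-j-7}.$$
The sum over $j$ is less than $\pi/128+1/64<1/20$. ∎

## 2. Main results

We begin with the main example. We write $A_\delta=\sum_i\delta_iA_i$.

**Theorem 2.1.** *Let $N\ge2$ and let $E\subset\Delta_N$ be a $G_\delta$ set. There are a separable Hilbert space $H$, a point $x^*\in H$ and $10$-inverse-strongly monotone mappings $A_1,\dots,A_N:H\to H$ with the following properties. Each $A_i$ has $0$ as its only zero, $A_1$ is positively homogeneous, and $A_2,\dots,A_N$ are compact and linear. Whenever $\gamma_n\in[0,1]$ and $\liminf\gamma_n>0$, the recursion*
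$$y_{n+1}=y_n-\gamma_nA_\delta y_n\tag{2.1}$$
*behaves as follows.*

(i) *If $\delta\in E$, then $y_n\to0$ strongly for every $y_1\in H$.*

(ii) *If $\delta\in\Delta_N\setminus E$ and $y_1=x^*$, then $y_n\to0$ weakly, but neither $\{y_n\}$ nor its sequence of Cesàro means converges strongly.*

*Proof.* There are five steps. In the first four we assume that $E=\Delta_N\setminus D$, where $D\subset\Delta_N$ is compact. Fix $d_0>0$ such that $\delta_1\ge d_0$ for all $\delta\in D$.

The plan is to embed each $e_k$ in a finite-dimensional block. If $\delta\in D$, the curve of Lemma 1.5 passes through the block almost undisturbed. If $\delta$ is far from $D$, the block absorbs whatever enters it.

**Step 1: Construct the blocks.**

Let $\varepsilon_k=2^{-k-8}$. For $\delta\in\overline{\Delta}_N$ and $v=(\xi,y,y_0)\in\mathbb R\times\mathbb R^N\times\mathbb R$, put
$$M_k(\delta)v=\big(y-\varepsilon_k\xi\delta,\ y_0-\langle\delta,y\rangle\big)\in\mathbb R^{N+1}.$$
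The matrix $M_k(\delta)$ is affine in $\delta$ and has norm at most $2$. Its kernel is spanned by
$$g_k(\delta)=(1,\ \varepsilon_k\delta,\ \varepsilon_k\|\delta\|^2).$$

Let $Q_k$ be the convex cone generated by $\{0\}\cup g_k(D)$. It lies in the nonnegative orthant. It is closed, because $\operatorname{conv}g_k(D)$ is a compact subset of $\{\xi=1\}$. We claim that
$$Q_k\cap\ker M_k(\delta)=\{0\}\quad(\delta\notin D).\tag{2.2}$$
Otherwise $g_k(\delta)$ is a convex combination $\sum_la_lg_k(d^l)$ with $d^l\in D$. Then $\delta=\sum a_ld^l$ and $\|\delta\|^2=\sum a_l\|d^l\|^2$. Thus $\sum a_l\|d^l-\delta\|^2=0$, and so $\delta\in D$. This is the familiar lifting to a paraboloid.

The set
$$K_k=\{\delta\in\Delta_N:\ \min_i\delta_i\ge1/k,\ \ \|\delta-d\|\ge1/k\text{ for all }d\in D\}$$
is compact. By (2.2), compactness of the unit sphere and homogeneity, there is $\Gamma_k\ge1$ such that
$$\|v\|\le\Gamma_k\big(\|M_k(\delta)v\|+\operatorname{dist}(v,Q_k)\big)\quad(v\in\mathbb R^{N+2},\ \delta\in K_k).\tag{2.3}$$
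Put $\tau_k=k^3\Gamma_k^2$.

On the block $X_k=\mathbb R^{N+2}\times\mathbb R^{N+1}$ define
$$J_k(\delta)(v,w)=\big(M_k(\delta)^{\mathsf T}w,\,-M_k(\delta)v\big),\qquad W_k(v,w)=(v-P_{Q_k}v,\ w).$$
The operator $J_k(\delta)$ is the usual coupling of a constraint with its multiplier [1]. It is skew-symmetric, affine in $\delta$, and of norm at most $2$. The mapping $W_k$ is the identity minus the projection onto the cone $Q_k\times\{0\}$. Hence it is firmly nonexpansive and positively homogeneous, and $\langle W_kx,x\rangle=\|W_kx\|^2$.

**Step 2: Choose the speeds and define the operators.**

Let $H=\bigoplus_{k\ge1}X_k$, and let $e_k$ be the unit vector of the $\xi$-coordinate of $X_k$. Given $s_k>0$, put
$$\sigma_k=s_k^{3/2},\qquad r_{\min I_k}=\frac{s_k}{k\tau_k},\qquad r_{j+1}=2^{-j-8}r_j\quad(j,j+1\in I_k).$$
Choose $s_1,s_2,\dots$ successively, so small that $r=\{r_j\}$ satisfies (1.6) and
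$$s_1\le10^{-4},\qquad s_k\le\frac{\sigma_{k-1}}{k^2}\quad(k\ge2),\qquad\sigma_k\sum_{j\in I_k}\frac j{r_j}\le2^{-k-6}d_0.\tag{2.4}$$
This is possible because $\tau_k$ is already fixed, so the left side of the last inequality is a constant multiple of $\sqrt{s_k}$.

Define
$$L(\delta)=\bigoplus_k\big(s_kJ_k(\delta)+\sigma_kI\big),\qquad U=R_r+\bigoplus_ks_kW_k.$$
With $\delta^{(1)},\dots,\delta^{(N)}$ the standard basis of $\mathbb R^N$, put
$$A_1=L(\delta^{(1)})+U,\qquad A_i=L(\delta^{(i)})\quad(i\ge2).$$
Since $L$ is affine in $\delta$, we have $A_\delta=L(\delta)+\delta_1U$.

Each $L(\delta)$ is compact, since its blocks are finite-dimensional and their norms tend to zero. For $x\in X_k$,
$$\|L(\delta)x\|^2\le5s_k^2\|x\|^2=5\sqrt{s_k}\,\langle L(\delta)x,x\rangle.$$
Thus $L(\delta)$ is $20$-inverse-strongly monotone. So is $U$, because $\sum r_j+\sum s_k\le4s_1\le1/20$. Therefore all $A_i$ and $A_\delta$ are $10$-inverse-strongly monotone. They are also positively homogeneous.

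Finally, for $x=(x_k)\in H$ and $\delta\in\overline\Delta_N$,
$$\langle A_\delta x,x\rangle\ge\sum_k\big(\sigma_k\|x_k\|^2+\delta_1s_k\|W_kx_k\|^2\big).\tag{2.5}$$
Hence each of these mappings vanishes only at $0$. Lemma 1.2, applied to $I-2A_\delta$ with parameters $\gamma_n/2$, shows that every sequence (2.1) converges weakly to $0$.

**Step 3: Prove (ii) for $\delta\in D$ and $x^*=e_1$.**

Let $z=\sum z_ke_k$ be the curve of Lemma 1.5 for $c=\delta_1r$. Let $Z$ be the curve with blocks $Z_k=(z_kg_k(\delta),0)$. Then $Z=z+\Lambda z$, where $\Lambda$ is linear, $\Lambda e_k\in X_k$ is orthogonal to $e_k$, and $\|\Lambda e_k\|\le2\varepsilon_k$. In particular, $R_rZ=R_rz$ and $\|Z-z\|\le1/256$.

We have $J_k(\delta)Z_k=0$. Since $z_k\ge0$ and $\delta\in D$, we also have $W_kZ_k=0$. Therefore
$$Z'+A_\delta Z=(z'+R_cz)+\Lambda z'+(\sigma_lZ_l)_{l\ge1}.$$
The time interval in Lemma 1.5(a) has length at most $d_0^{-1}\sum_{j\in I_k}j/r_j$. On it, the last two terms have norms at most $2\varepsilon_k\|z'\|$ and $2\sigma_k$, respectively. By Lemma 1.5 and (2.4),
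$$\int_0^\infty\|Z'+A_\delta Z\|\le\frac1{20}+\sum_k\big(4\varepsilon_k+2^{-k-5}\big)=\frac1{20}+\frac1{64}+\frac1{32}.$$

Let $u'=-A_\delta u$ and $u(0)=e_1$. Lemma 1.4(a), applied to $Z$, gives $\|u(t)-z(t)\|<1/8$ for all $t$. By Lemmas 1.4(b) and 1.5(c),
$$\|y_n-e_{k+1}\|<\frac1{19}+\frac18+\frac1{20}<\frac13\quad\text{if }t_n\in[b_{j-1},b_j],\ j=\max I_k.$$
For large $n$, the ratio $t_n/n$ lies between two positive constants. Since $b_j/b_{j-1}\to\infty$, the estimate holds on ranges $n_k\le n\le n_k'$ with $n_k'/n_k\to\infty$. As $\|y_n\|\le1$, the Cesàro mean of index $n_k'$ lies within $1/3+o(1)$ of $e_{k+1}$.

Thus neither the iterates nor their means tend strongly to their weak limit $0$.

**Step 4: Prove (i) for $\delta\in\Delta_N\setminus D$.**

We first show that every solution of $u'=-A_\delta u$ tends strongly to $0$. By homogeneity, assume $\|u(0)\|\le1$. By (2.5), $\|u(t)\|$ is nonincreasing and
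$$\int_0^\infty\sum_l\big(\sigma_l\|u_l\|^2+\delta_1s_l\|W_lu_l\|^2\big)\,dt\le1.\tag{2.6}$$
For all large $k$ we have $\delta\in K_k$. Fix such a $k\ge2$, and write $\operatorname{av}$ for the average over $[0,\tau_k/s_k]$. We estimate the three parts of $u=u_{<k}+u_k+u_{>k}$ separately.

*The earlier blocks.* Since $\{\sigma_l\}$ decreases, (2.4) and (2.6) give
$$\operatorname{av}\|u_{<k}\|\le\Big(\frac{s_k}{\sigma_{k-1}\tau_k}\Big)^{1/2}\le\frac1k.\tag{2.7}$$

*The later blocks.* The block-diagonal terms of $A_\delta$ cannot increase $\|u_{>k}\|$. The vector $\nu_j$ has a component in these blocks only if $j\ge\min I_k$, and the corresponding $r_j$ have sum at most $2s_k/(k\tau_k)$. Hence
$$\frac12\frac d{dt}\|u_{>k}\|^2\le\frac{2s_k}{k\tau_k}\|u_{>k}\|,$$
which implies
$$\operatorname{av}\|u_{>k}\|\le\|u_{>k}(0)\|+\frac2k.\tag{2.8}$$

*The $k$th block.* Write $u_k=(v,w)$, $q=P_{Q_k}v$ and $a=(k\Gamma_k)^{-1}$. Since $\delta_1\ge1/k$, (2.6) gives
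$$\operatorname{av}\|W_ku_k\|\le(k/\tau_k)^{1/2}=a.$$
In particular, $\operatorname{av}\|w\|\le a$ and $\operatorname{av}\|v-q\|\le a$. The mapping $R_r$ has no $w$-component, so
$$w'=s_kM_k(\delta)v-(\sigma_k+\delta_1s_k)w.$$
Averaging this equation and dividing by $s_k$, we get
$$\|M_k(\delta)\operatorname{av}v\|\le2/\tau_k+2a\le4a.$$
Since $\operatorname{av}q\in Q_k$, we also have $\operatorname{dist}(\operatorname{av}v,Q_k)\le a$. Now (2.3) gives $\|\operatorname{av}v\|\le5/k$, and hence $\|\operatorname{av}q\|\le6/k$.

All coordinates of $q(t)$ are nonnegative, so there is no cancellation in its average:
$$\operatorname{av}\|q\|\le\operatorname{av}\|q\|_1=\|\operatorname{av}q\|_1\le6\sqrt{N+2}\,/k.$$
From $u_k=(q,0)+W_ku_k$ we conclude that
$$\operatorname{av}\|u_k\|\le7\sqrt{N+2}\,/k.\tag{2.9}$$

By (2.7)–(2.9), $\operatorname{av}\|u\|\to0$ as $k\to\infty$. Since $\|u(t)\|$ is nonincreasing, $u(t)\to0$.

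Now let $\{y_n\}$ satisfy (2.1), and put $\rho=\lim\|y_n\|$. Lemma 1.4(b), applied from index $l$ onward, gives $\rho\le\|y_l\|/19$. Letting $l\to\infty$, we obtain $\rho=0$.

**Step 5: Pass to an arbitrary $G_\delta$ set.**

Since $\Delta_N$ is $\sigma$-compact, $\Delta_N\setminus E=\bigcup_{l\ge1}D_l$ with $D_l$ compact, possibly empty. Let $H^l$, $A_i^l$ and $e_1^l$ be constructed as above for $D_l$. Put
$$H=\bigoplus_lH^l,\qquad A_i=\bigoplus_l2^{-l}A_i^l,\qquad x^*=(2^{-l}e_1^l)_{l\ge1}.$$
These operators have all the structural properties in the theorem, and weak convergence follows as in Step 2. The $l$th component of (2.1) is the recursion for $A_\delta^l$ with parameters $2^{-l}\gamma_n$.

If $\delta\in E$, the norm of every component decreases to zero by Step 4. Dominated convergence gives (i). If $\delta\in D_l$, then Step 3 and homogeneity, applied to the $l$th component, give (ii). ∎

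The example has the greatest possible generality.

**Theorem 2.2.** *Fix $N\ge2$ and control sequences satisfying (1.2) and $\sum\alpha_n<\infty$. For $E\subset\Delta_N$, the following are equivalent.*

(a) *$E$ is the convergence set of (1.3) for some separable $C$, some contraction $f$, and some nonexpansive $T_1,\dots,T_N:C\to C$ with a common fixed point.*

(b) *$E$ is a $G_\delta$ set.*

*Proof.* If (b) holds, take $C=H$ and $T_i=I-A_i$ from Theorem 2.1, with any $f$. Lemma 1.3 gives (a).

Assume (a), and put $\mathcal F=\bigcap_iF(T_i)$. By Lemma 1.3 it suffices to consider the sequence $y_n=y_n(\delta,m,x)$ generated by (1.4) with $T=T_\delta$ and $y_m=x$. Each term is continuous in $\delta$ and nonexpansive in $x$.

The distance from $y_n$ to each point of $\mathcal F$ is nonincreasing, so $\|y_n-y_l\|\le2\operatorname{dist}(y_l,\mathcal F)$ for $n\ge l$. Together with Lemmas 1.1 and 1.2, this shows that $\{y_n\}$ converges strongly if and only if $\inf_n\operatorname{dist}(y_n,\mathcal F)=0$. This infimum is $1$-Lipschitz in $x$. Hence, for a countable dense set $C_0\subset C$,
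$$E=\bigcap_{m,j\ge1}\ \bigcap_{x\in C_0}\ \bigcup_{n\ge m}\{\delta:\operatorname{dist}(y_n(\delta,m,x),\mathcal F)<1/j\}.$$
This is a $G_\delta$ set. ∎

**Remark 2.1.** Theorems 2.1 and 2.2 are sharp in the following respects.

(1) The operator $A_1$ cannot be made linear as well, unless $E=\Delta_N$. For a linear nonexpansive $T$ on $H$, the convergence in Lemma 1.2 is strong [3, 4].

(2) In finite dimensions, a common fixed point forces the convergence set to be $\Delta_N$, by Lemma 1.3.

(3) Without separability, every subset $E$ of $\Delta_N$ occurs. Take the Hilbert sum, over $d\in\Delta_N\setminus E$, of the examples for $D=\{d\}$. Each vector has countably many nonzero components, so the argument of Step 5 applies without the factors $2^{-l}$.

For $N=2$, identify $\delta$ with $\delta_1\in(0,1)$. Since $\mathbb Q$ is contained in a $G_\delta$ set of measure zero, we obtain the following.

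**Corollary 2.1.** *In the setting of Theorem 2.2(a) with $N=2$, the convergence set can be a single point, the complement of a single point, or the set of irrational weights. If it contains all rational weights, then it is residual, but it may still have Lebesgue measure zero.*

We next remove the assumption of a common solution as well. The class of sets that appears is the one in the Hahn–Sierpiński theorem on convergence of sequences of continuous functions [16].

**Theorem 2.3.** *Fix $N\ge2$ and control sequences satisfying (1.2) and $\sum\alpha_n<\infty$. If $C$ is separable, the convergence set of (1.3) is an $F_{\sigma\delta}$ set. Conversely, every $F_{\sigma\delta}$ subset of $\Delta_N$ occurs with $C$ bounded and separable, with all $T_i$ firmly nonexpansive, and with all sequences (1.3) weakly convergent for every $\delta\in\Delta_N$.*

*Proof.* The term $x_n=x_n(\delta,m,x)$ is continuous in $\delta$ and nonexpansive in $x$. For a countable dense $C_0\subset C$, the convergence set is therefore
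$$\bigcap_{m,j\ge1}\ \bigcap_{x\in C_0}\ \bigcup_{l\ge m}\ \bigcap_{n\ge l}\{\delta:\|x_n-x_l\|\le1/j\},$$
which is an $F_{\sigma\delta}$ set.

We prove the converse in three steps. Since $C$ will be bounded, every $T_\delta$ has a fixed point by the Browder–Göhde–Kirk theorem [5]. By Lemma 1.3, weak convergence is automatic and it suffices to study (1.4).

**Step 1: Construct the mappings for an $F_\sigma$ set $E$.**

Write $E=\bigcup_jD_j$ with $D_j$ compact and increasing. Put $\psi_j(a)=\min\{1,\operatorname{dist}(a,D_j)\}$, with $\psi_j=1$ if $D_j=\emptyset$. Let $r_1=1/32$ and $r_{j+1}=2^{-j-8}r_j$, so that $\sum r_j\le1/16$. On $C=\overline\Delta_N\times\{x\in\ell^2:\|x\|\le1\}$ define
$$A_i(a,x)=\Big(\tfrac12(a-\delta^{(i)}),\ \sum_jr_j\psi_j(a)^2h_j(x)\nu_j\Big),\qquad T_i=I-A_i.$$
For fixed $a$, the second component of $T_i$ is nonexpansive in $x$ and fixes $0$. Hence $T_i(C)\subset C$.

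Let $\psi,\psi'\in[0,1]$, $s,s'\in[-1,1]$ and $\zeta=\psi^2s_+-\psi'^2s'_+$, where $s_+=\max\{s,0\}$. We claim that
$$\zeta(s-s')\ge\tfrac14\zeta^2-4(\psi-\psi')^2.\tag{2.10}$$
By symmetry, assume $d=s-s'\ge0$. If $s'\le0$, then $0\le\zeta\le d$ and the claim is clear. If $s'>0$, then
$$\zeta=\psi^2d+(\psi^2-\psi'^2)s'=\psi'^2d+(\psi^2-\psi'^2)s.$$
With $b=\max\{\psi,\psi'\}$, this gives $|\zeta-b^2d|\le2b|\psi-\psi'|$. Consequently,
$$\zeta d\ge\tfrac12b^2d^2-2(\psi-\psi')^2,\qquad\zeta^2\le2b^2d^2+8(\psi-\psi')^2,$$
and (2.10) follows.

For $p=(a,x)$ and $p'=(a',x')$ in $C$, put $\zeta_j=\psi_j(a)^2h_j(x)-\psi_j(a')^2h_j(x')$. Since each $\psi_j$ is $1$-Lipschitz, (2.10) and the Cauchy–Schwarz inequality give
$$\langle A_ip-A_ip',p-p'\rangle\ge\tfrac14\|a-a'\|^2+\tfrac14\sum_jr_j\zeta_j^2\ge\|A_ip-A_ip'\|^2.$$
Thus $T_i$ is firmly nonexpansive.

**Step 2: Show that the convergence set is $E$.**

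Write the sequence (1.4) as $y_n=(a_n,\xi_n)$. Then $a_{n+1}-\delta=(1-\gamma_n/2)(a_n-\delta)$, so $\sum\gamma_n\|a_n-\delta\|<\infty$.

If $\delta\in D_l$, then $\psi_j(a_n)^2\le\|a_n-\delta\|$ for $j\ge l$. Hence the component of $\xi_n$ orthogonal to $\nu_1,\dots,\nu_l$ has summable increments. The bounded sequence $\{y_n\}$ is therefore relatively compact. Since it converges weakly, it converges strongly.

If $\delta\notin E$, the numbers $\psi_j(\delta)$ are positive and nonincreasing. Thus $c_j=r_j\psi_j(\delta)^2$ satisfies (1.6). Starting from $(\delta,e_1)$, we have $a_n=\delta$ and $\xi_{n+1}=\xi_n-\gamma_nR_c\xi_n$. By Lemmas 1.4 and 1.5, $\{\xi_n\}$ comes within $1/19+1/10$ of $e_k$ for every large $k$. It is therefore not a Cauchy sequence.

**Step 3: Take countable intersections.**

Let $E=\bigcap_lE_l$ with each $E_l$ an $F_\sigma$ set, and let $T_i^l:C\to C$ be constructed for $E_l$. On the bounded closed convex set $\prod_l2^{-l}C$ in the Hilbert sum, define
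$$T_i\big((p^l)_l\big)=\big(2^{-l}T_i^l(2^lp^l)\big)_l.$$
These mappings are firmly nonexpansive. A sequence in this product converges strongly if and only if each component does. Hence the convergence set is $E$. ∎

## 3. Applications

We return to algorithm (1.1), in which the step sizes also act as weights.

**Theorem 3.1.** *Let $0\le\kappa<1$ and let $E\subset\Delta_3$ be a $G_\delta$ set. On $C=H=\ell^2$ there are a $\kappa$-strict pseudo-contraction $S$ and compact linear $\frac12$-inverse-strongly monotone mappings $A,B$ with*
$$F(S)=VI(C,A)=VI(C,B)=\{0\}$$
*and with the following property. For every contraction $f$, all $\lambda,\mu\in(0,1]$, all $\delta\in\Delta_3$ and all controls satisfying (1.2), algorithm (1.1) is strongly convergent if and only if*
$$\sum_n\alpha_n=\infty\qquad\text{or}\qquad\delta':=\frac{(\delta_1,\lambda\delta_2,\mu\delta_3)}{\delta_1+\lambda\delta_2+\mu\delta_3}\in E.$$

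*Proof.* Take $A_1,A_2,A_3$ from Theorem 2.1, and put
$$S=I-(1-\kappa)^{-1}A_1,\qquad A=A_2,\qquad B=A_3.$$
Then $S$ is a $\kappa$-strict pseudo-contraction and $S_\kappa=I-A_1$. If $\sum\alpha_n=\infty$, Theorem 1.1 applies.

Otherwise, note that the mapping in brackets in (1.1) is $I-cA_{\delta'}$, where $c=\delta_1+\lambda\delta_2+\mu\delta_3\in(0,1]$. The conclusion follows from Lemma 1.3 and Theorem 2.1 with parameters $c\gamma_n$. ∎

For example, take $E=\{\delta:\delta_2/\delta_3\notin\mathbb Q\}$. With equal weights and summable $\alpha_n$, algorithm (1.1) is then strongly convergent exactly when $\lambda/\mu$ is irrational.

Our last application concerns the proximal point algorithm for the resolvent average, whose fixed point sets were studied by Wang and Bauschke [17].

**Theorem 3.2.** *Let $E\subset(0,1)$ be a $G_\delta$ set. There are maximal monotone operators $B_1,B_2$ on $\ell^2$, each having $0$ as its only zero and with $B_2$ compact and linear, such that for $t\in(0,1)$ all orbits of*
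$$t(I+B_1)^{-1}+(1-t)(I+B_2)^{-1}$$
*converge strongly if and only if $t\in E$. The same equivalence holds for the Cesàro means of the orbits.*

*Proof.* Apply Theorem 2.1 with $N=2$ and $\gamma_n=1$. The mappings $I-A_i$ are firmly nonexpansive on the whole space. By Minty's theorem [5], they are the resolvents of the maximal monotone operators $B_i=(I-A_i)^{-1}-I$, and $B_i$ has the same zeros as $A_i$. Since $\|A_2\|\le1/10$, the operator $B_2=A_2(I-A_2)^{-1}$ is compact and linear. The displayed mapping is $I-A_{(t,1-t)}$, so both assertions follow from Theorem 2.1. ∎

## References

[1] K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford Univ. Press, Stanford, 1958.

[2] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* **28** (1978), 369–376.

[3] J.-B. Baillon, R. E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, *Houston J. Math.* **4** (1978), 1–9.

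[4] S. Bartz, H. H. Bauschke and Y. Gao, Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case, arXiv:2512.22817.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[6] H. H. Bauschke, E. Matoušková and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Anal.* **56** (2004), 715–738.

[7] H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.

[8] H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.

[9] R. E. Bruck, Jr., Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Trans. Amer. Math. Soc.* **179** (1973), 251–262.

[10] A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.* **22** (1975), 81–86.

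[11] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* **29** (1991), 403–419.

[12] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* **57** (2004), 35–61.

[13] J. Peypouquet and S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *J. Convex Anal.* **17** (2010), 1113–1163.

[14] X. Qin and S. M. Kang, Convergence theorems on an iterative method for variational inequality problems and fixed point problems, *Bull. Malays. Math. Sci. Soc. (2)* **33** (2010), 155–167.

[15] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, *J. Math. Anal. Appl.* **67** (1979), 274–276.

[16] W. Sierpiński, Sur l'ensemble des points de convergence d'une suite de fonctions continues, *Fund. Math.* **2** (1921), 41–49.

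[17] X. Wang and H. H. Bauschke, Compositions and averages of two resolvents: relative geometry of fixed points sets and a partial answer to a question by C. Byrne, arXiv:1003.4793.
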